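# Between Minimax and Fixed Point: Calibration with $k$-Point Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts in an $m$-dimensional set can be calibrated deterministically if the score is continuous, and by lotteries on $m+1$ forecasts if it is not. We study lotteries on $k$ forecasts, with $m$, $k$, and a sufficiently small error held fixed. For $k\le m/2$, calibrating a regular continuous binning with bins of diameter $\rho$ against an adaptive opponent takes $\Theta(\rho^{-\lfloor m/k\rfloor})$ periods. Computing one forecast-hedge against an $L$-Lipschitz field by a deterministic algorithm takes $\Theta(L^{\lfloor m/k\rfloor-1})$ evaluations for $k\le m/2$, $\Theta(\log L)$ for $m/2<k\le m$, and $O(1)$ for $k>m$. In both problems, randomizing among $k$ forecasts divides the dimension by $k$.

## 1 Introduction

A forecaster wants her announced probabilities to agree with the realized frequencies, whatever the weather does. She has two known ways of achieving this. She may draw each day's forecast from a lottery (Foster and Vohra 1998). Or she may forecast deterministically, provided that the score pools nearby forecasts continuously (Kakade and Foster 2004, Foster and Hart 2018).

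Foster and Hart (2021), henceforth FH, derive both results from one principle, *forecast-hedging*. Past errors are summarized by a vector field on the set of forecasts, and today's forecast is chosen so that no outcome moves the errors along this field. A deterministic hedge requires a fixed point, whereas a stochastic hedge requires only the minimax theorem. FH regard these as separate universes in every dimension $m\ge2$. Their lotteries have small supports: $m+3$ points in the minimax construction, and $m+1$ in the almost deterministic one.

How far can these supports be reduced, and at what price? The answer is governed by a single number,
$$d:=\lfloor m/k\rfloor ,$$
where $k$ is the number of forecasts allowed in each lottery. Fix the forecast set, $k$, and a sufficiently small error.

* **The number of periods** (Theorem 4). Let the score use a regular continuous binning with bins of diameter $\rho$. Order $\rho^{-d}$ periods suffice. If $d\ge2$, every procedure needs that many against an opponent who knows the lottery but not its draw. If $d=1$, we prove only a lower bound of order $\log(1/\rho)$.
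* **The cost of one hedge** (Theorem 6). To find a $k$-point hedge against an $L$-Lipschitz field, a deterministic algorithm needs $\Theta(L^{d-1})$ evaluations of the field if $d\ge2$, $\Theta(\log L)$ if $d=1$, and $O(1)$ if $d=0$.

The second list is the known cost of finding a Brouwer fixed point in dimension $d$. Thus, for Lipschitz fields, the supports of FH can be cut to $\lfloor m/2\rfloor+1$ points at a logarithmic cost. With one point fewer, the cost is a power of $L$.

The extreme cases of the second result are known. For $k=1$ it is the query complexity of fixed points (Hirsch, Papadimitriou, and Vavasis 1989; Chen and Deng 2008), and for $k>m$ it follows from FH. We know of no earlier sharp bounds for $1<k\le m$.

Hazan and Kakade (2012) give conditional computational lower bounds for deterministic calibration. The recent work on rates concerns unrestricted lotteries (Dagan et al. 2025, Peng 2025, Fishelson et al. 2025). The optimal binary procedure of Noarov (2026) uses two points, which is the case $k=m+1$. Unrestricted hedges are studied as "expected variational inequalities" by Zhang et al. (2025). Closest to our lower bounds is the theorem of Gao et al. (2024) that finding just three colors in one cell of a Sperner coloring is PPAD-complete in every fixed dimension $m\ge2$. Our construction gives the deterministic query complexity of that problem for any number of colors from $3$ to $m+1$ (see the Appendix).

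### 1.1 A Simple Illustration

Let there be five kinds of weather, so that $m=4$, and let $k=2$. Triangulate the set of forecasts, with a mesh that depends only on the desired error. Every point of a four-dimensional simplex is a mixture of a point of one of its triangles and a point of the opposite edge. This lets the forecaster hedge with two forecasts that lie on faces of dimension at most two. She then uses only about $\rho^{-2}$ of the $\rho^{-4}$ bins.

To see why she cannot do better, paint the set of forecasts in five colors, one for each kind of weather. Use a color only where its weather is given probability at least about $1/5$. Colors may be blended, but at most two at a point. Now let a tester bet against the colors found at the announced forecast. Two forecasts show at most four colors, and so the opponent can choose the fifth, and the tester wins.

By Sperner's lemma no such painting is continuous, unless it has holes. Our main task is to keep the holes away from the forecasts for order $\rho^{-2}$ periods, while rarely repainting a forecast that has already been made.

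### 1.2 The Organization of the Paper

Section 2 gives the setup. Section 3 provides the tool for the upper bounds, and Section 4 the tool for the lower bounds. They are applied to calibration in Section 5 and to the computation of hedges in Section 6. Section 7 summarizes the resulting picture.

## 2 The Setup

The set of forecasts $C\subset\mathbb R^m$ is compact and convex, with nonempty interior and diameter $\gamma$. The set of actions $A\subseteq C$ satisfies $\operatorname{conv}A=C$. For probability forecasts over $m+1$ outcomes, $C$ is a simplex, viewed in its affine hull, and $A$ is its set of vertices. We place the origin at the center of a ball of radius $r>0$ contained in $C$, and put
$$\kappa:=\frac{r}{4m^2}.$$
Norms without a subscript are Euclidean. Implied constants may depend on $C$, $k$, the error $\varepsilon$, and the number $\mu$ below, but never on $\rho$ or $L$.

### 2.1 Procedures and Calibration

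A *$k$-point lottery* is a probability distribution on at most $k$ points of $C$. A *$k$-point procedure* assigns such a lottery to every history of past forecasts and actions; the forecast $c_t$ is drawn from it. An *opponent* assigns an action $a_t$ to every history. As in FH, the opponent may be tailored to the procedure, and so he knows the current lottery but not its draw.

A *binning* $\Pi=(w_i)$ is a finite family of functions $w_i:C\to[0,1]$ with sum $1$. Its *bins* are the sets $\{w_i>0\}$. The gaps and the calibration score are
$$g_t(w):=\frac1t\sum_{s=1}^t w(c_s)(a_s-c_s),\qquad K_t^\Pi:=\sum_i\|g_t(w_i)\|.$$

We call $\Pi$ *$(\rho,\mu)$-regular* if the $w_i$ are continuous, the bins have diameter at most $\rho$, and every ball of radius $\rho$ meets at most $\mu$ bins. For example, the tent binning of FH on a maximal $(\rho/2)$-separated subset of $C$ is $(\rho,7^m)$-regular.

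A *field* is a function $f:C\to\mathbb R^m$ with $\|f(c)\|\le1$ for all $c$. If $f$ is $L$-Lipschitz and the bins have diameter at most $\rho$, then
$$\frac1t\sum_{s=1}^t f(c_s)\cdot(a_s-c_s)\le K_t^\Pi+\gamma L\rho. \tag{1}$$
Indeed, pick a point $z_i$ in each nonempty bin; then $f$ is uniformly within $L\rho$ of $\sum_i w_if(z_i)$.

### 2.2 Hedges

A lottery $\eta$ is an *$\varepsilon$-hedge* against the field $f$ if
$$\mathbb E_{c\sim\eta}[f(c)\cdot(x-c)]\le\varepsilon\quad\text{for all }x\in C.$$
Let $Q(L)$ be the least number of evaluations of $f$ with which a deterministic adaptive algorithm finds a $k$-point $\varepsilon$-hedge against every $L$-Lipschitz field $f$. Only evaluations are counted.

## 3 A $k$-Point Outgoing Theorem

We use the Outgoing Fixed Point Theorem (FH, Theorem 4; Hartman and Stampacchia 1966): *for every continuous $F:C\to\mathbb R^m$ there is $z\in C$ such that $F(z)\cdot(x-z)\le0$ for all $x\in C$.*

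Let $\mathcal T_h$ be the standard triangulation of $\mathbb R^m$, cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. The vertices of an $m$-simplex of $\mathcal T_h$ are obtained from a point of $h\mathbb Z^m$ by raising the coordinates by $h$, one at a time. The triangulation $\mathcal T_{h/2}$ splits each $j$-simplex of $\mathcal T_h$ into $2^j$ simplices of dimension $j$.

Given $\delta>0$, take $h=\delta/\sqrt m$, so that all simplices have diameter at most $\delta$. Let $X_d$ be the union of the faces of dimension at most $d$ of the $m$-simplices that meet $C$.

**Theorem 1 ($k$-Point Outgoing).** *Let $d=\lfloor m/k\rfloor$ and let $F:X_d\to\mathbb R^m$ be continuous. There are a point $z\in C$, a simplex of $\mathcal T_h$ containing $z$, at most $k$ points $y_j$ on faces of dimension at most $d$ of that simplex, and probabilities $p_j$, such that*
$$\sum_jp_jF(y_j)\cdot(x-z)\le0\quad\text{for all }x\in C.$$

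The proof groups vertices in a way familiar from dimension theory; compare Dobbins (2015).

**Proof.** Give a vertex $v$ the type $\sum_iv_i/h \bmod (m+1)$. The vertices of a simplex have distinct types. Since $k(d+1)\ge m+1$, the types can be split into at most $k$ groups of size at most $d+1$.

Write $z\in C$ in barycentric coordinates, $z=\sum_v\phi_v(z)v$. Let $p_j(z)$ be the total weight of the vertices in group $j$. When $p_j(z)>0$, let $y_j(z)$ be their weighted average; it lies on a face with at most $d+1$ vertices. The function
$$z\mapsto\sum_{j:\,p_j(z)>0}p_j(z)F(y_j(z))$$
is continuous, because $y_j$ is continuous where $p_j>0$ and $F$ is bounded. Apply the Outgoing Fixed Point Theorem to it. $\square$

Let $\pi$ be the nearest-point projection onto $C$, which is $1$-Lipschitz. Given a continuous field $f$, take $F=f\circ\pi$. Since $\|\pi(y_j)-z\|\le\delta$, we get:
$$\text{every continuous field has a $k$-point $\delta$-hedge supported on }\pi(X_d). \tag{2}$$
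The set $\pi(X_d)$ does not depend on the field. For $k=m+1$ it is a finite grid, as in Theorem 7 of FH.

## 4 Colorings with Movable Holes

In this section $d\ge1$ and $M\ge1$ are arbitrary integers, and $[M]:=\{1,\dots,M\}$.

### 4.1 Colorings and Their Fields

Let $v_0,\dots,v_m\in\mathbb R^m$ be unit vectors with $v_i\cdot v_j=-1/m$ for $i\ne j$; they sum to $0$. Their indices are called *colors*.

A *$d$-coloring* is a function $q:\mathbb R^m\to\mathbb R_+^{m+1}$ such that, for every $y$:

* $\|q(y)\|_1\le1$;
* at most $d$ coordinates of $q(y)$ are positive;
* $q_i(y)>0$ only if $v_i\cdot y\ge-2\sqrt m\,M$.

The point $y$ is *solid* if $\|q(y)\|_1=1$, and is a *hole* otherwise. At a solid point some color has weight at least $1/d$. Lipschitz constants of colorings refer to the norm $\|\cdot\|_\infty$ on the domain and $\|\cdot\|_1$ on the range.

Put $\lambda:=2\sqrt m\,M/\kappa$ and $x_i:=-rv_i\in C$. The field of $q$ is
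$$f_q(c):=-\sum_iq_i(\lambda c)\,v_i .$$
If $q$ is $\Lambda$-Lipschitz then $f_q$ is $\lambda\Lambda$-Lipschitz.

**Lemma 2.** *Let $kd\le m$. Let $q$ be a $d$-coloring, $i$ a color, and $\eta$ a $k$-point lottery with most likely point $c^*$, all possibly random. If $q_i(\lambda c^*)\ge1/d$ with probability at least $1-1/(2m+2)$, then*
$$\mathbb E\Big[\mathbb E_{c\sim\eta}\big[f_q(c)\cdot(x_i-c)\big]\Big]\ge\kappa .$$

**Proof.** Every color $l$ that is present at $\lambda c$ has $v_l\cdot c\ge-\kappa$. Hence
$$f_q(c)\cdot(x_i-c)=\sum_lq_l(\lambda c)\,(r\,v_l\cdot v_i+v_l\cdot c)\ge\frac rm\big((m+1)q_i(\lambda c)-1\big)-\kappa .$$
The point $c^*$ has probability at least $1/k$, and $kd\le m$. So the overall expectation of $(m+1)q_i(\lambda c)$ is at least $(m+\frac12)/m$. This gives the lower bound $r/(2m^2)-\kappa=\kappa$. $\square$

### 4.2 Shifted Grids

For each $z\in\mathbb Z^m$ fix a color $\chi(z)$ with $v_{\chi(z)}\cdot z\ge0$. A real *shift* $u\in[1,M]$ determines a grid of cubes of side $M$, with walls $y_l\in u+M\mathbb Z$. The distance from $y$ to the walls and the color of its cube are
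$$D(y,u):=\min_{l\le m}\operatorname{dist}(y_l-u,M\mathbb Z),\qquad \chi(y,u):=\chi\Big(\big(\lfloor (y_l-u)/M\rfloor\big)_{l\le m}\Big).$$
A point $y$ in the cube with index $z$ has $\|y-Mz\|_\infty\le2M$. Therefore the color $\chi(y,u)$ is permitted at $y$.

For a width $\theta\ge0$ put
$$\nu_\theta(y,u):=\min\{1,[\theta+1-D(y,u)]_+\},\qquad B_\theta(y,u):=(1-\nu_\theta(y,u))\,e_{\chi(y,u)},$$
where $e_i$ is the $i$th unit vector. Thus $B_\theta$ vanishes within distance $\theta$ of the walls, and is a unit vector from distance $\theta+1$ on. Both $\nu_\theta$ and $B_\theta$ are $1$-Lipschitz in $y$ and in $u$.

We now paint with several grids in turn, each filling in what the earlier ones left blank. Fix an integer $K\ge0$, and let $\sigma,\tau\in[1,M]^d$ satisfy $\|\sigma-\tau\|_\infty\le K$. List the shifts $\sigma_1,\dots,\sigma_d$ with width $K$, followed by $\tau_1,\dots,\tau_d$ with width $0$. Let $\nu^l$ and $B^l$ be the functions of the $l$th entry of this list, evaluated at $y$, and put
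$$G(y;\sigma,\tau):=\sum_{l=1}^{2d}\nu^1\cdots\nu^{l-1}B^l .$$
This function has three properties.

**(G1)** It is a $d$-coloring. Its mass is $1-\nu^1\cdots\nu^{2d}$. If $B_K(y,\sigma_j)\ne0$ then $D(y,\sigma_j)>K\ge|\sigma_j-\tau_j|$, and so $\chi(y,\sigma_j)=\chi(y,\tau_j)$. Hence at most $d$ colors appear.

**(G2)** The point $y$ is solid whenever $\max_jD(y,\tau_j)\ge1$.

**(G3)** It is $4d^2$-Lipschitz in $y$, and also in $(\sigma,\tau)$ for the norm $\|\cdot\|_\infty$. Indeed, it has $2d$ terms, each a product of at most $2d$ factors that are $1$-Lipschitz and bounded by $1$.

Only boundedly many integer $\tau$ can put a hole near a given point:
$$N(y):=\{\tau\in[M]^d:\max_jD(y,\tau_j)<3\}\quad\text{satisfies}\quad|N(y)|\le b:=(6m)^d .$$
This is why the exponents below involve $d$ rather than $m$.

### 4.3 Moving the Holes

Changing $\tau$ moves the holes, but it also repaints large regions. The next result confines the repainting to the vicinity of the holes. Dragging a singularity along a path is the idea of Hirsch, Papadimitriou, and Vavasis (1989). Here the singularity is a large set, whose successive positions cross one another. We handle this by a quantitative form of homotopy extension.

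A *path* $\Gamma$ is a sequence $(\sigma(s),\tau(s))$, $s=0,\dots,n$, in $[M]^d\times[M]^d$, in which each step changes each coordinate by at most $1$. The *rank* of a step is the first $j$ for which $\sigma_j$ changes; it is $d$ if $\sigma$ does not change. The path is *$(K,R)$-tame* if:

* $\|\sigma(s)-\tau(s)\|_\infty\le K$ for all $s$;
* for every $j\le d$ and $p\in[M]^j$, at most $R$ steps of rank $j$ start with $(\sigma_1,\dots,\sigma_j)=p$.

**Proposition 3 (Movable Holes).** *Given $m,d,K,R$, there is a constant $\Lambda$, independent of $M$, and a rule that assigns to every $(K,R)$-tame path $\Gamma$ a $\Lambda$-Lipschitz $d$-coloring $q^\Gamma$ with the following property. If $\tau(s)\notin N(y)$ for $s=s_0,\dots,n$, where $s_0\le n$, then $y$ is solid, and $q^\Gamma(y)=q^{\Gamma'}(y)$, where $\Gamma'$ is $\Gamma$ stopped at $s_0$.*

**Proof.** Interpolate the path linearly to real $s\in[0,n]$, and write $G(y,s):=G(y;\sigma(s),\tau(s))$. Each point $y$ will follow $G(y,s)$ until the holes have passed it for the last time, and then stop. To smooth this stopping time we measure it on a clock that runs only when something happens near $y$.

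• *The clock.* To a step of rank $j$ that starts at $\sigma$ assign the speed
$$\omega(y):=\min_{i\le j}\nu_{K+2}(y,\sigma_i).$$
Let $\ell_y(s)$ be the integral of these speeds over $[0,s]$. At most $m(2K+6)$ integers $u\in[M]$ have $D(y,u)<K+3$. By tameness, at most $R':=Rd\,(m(2K+6))^d$ steps have positive speed at $y$. Each speed lies in $[0,1]$ and is $1$-Lipschitz in $y$. Therefore
$$0\le\ell_y(s)\le R',\qquad|\ell_y(s)-\ell_{y'}(s)|\le2R'\|y-y'\|_\infty. \tag{3}$$

Suppose that a step of rank $j$ has $\omega(y)<1$. Then some $i\le j$ has $D(y,\sigma_i)>K+1$ throughout the step. The $i$th term of $G$ is then constant, and the later terms vanish. The earlier terms are constant too, because $\sigma_1,\dots,\sigma_{i-1}$ do not move. So $G(y,\cdot)$ changes only during steps of speed $1$, and (G3) gives
$$\|G(y,s)-G(y,s')\|_1\le4d^2\,|\ell_y(s)-\ell_y(s')|. \tag{4}$$

• *The coloring.* For $x\ge1$ let $T_x(y)$ be the last $s$ with $\max_jD(y,\tau_j(s))\le x$, or $0$ if there is none. It is nondecreasing in $x$. Since $\ell_y$ is continuous, there is a time $T(y)$ with
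$$\ell_y(T(y))=\bar\ell(y):=\int_1^2\ell_y(T_x(y))\,dx .$$
Put $q^\Gamma(y):=G(y,T(y))$. By (4) this does not depend on the choice of $T(y)$, and by (G1) it is a $d$-coloring.

• *The Lipschitz bound.* Let $e:=\|y-y'\|_\infty$. We may assume that $e\le1$. We have $T_x(y')\le T_{x+e}(y)$, and so (3) yields
$$\bar\ell(y')\le2R'e+\int_1^{2-e}\ell_y(T_{x+e}(y))\,dx+R'e\le\bar\ell(y)+3R'e .$$
The same holds with $y$ and $y'$ exchanged. Using (3) again, we get $|\ell_y(T(y'))-\ell_y(T(y))|\le5R'e$. Now (4) and (G3) show that $q^\Gamma$ is Lipschitz with constant $\Lambda:=4d^2(1+5R')$.

• *The last assertion.* Its hypothesis gives $\max_jD(y,\tau_j(s))\ge2$ for all real $s\in[s_0,n]$. So for $x<2$ the time $T_x(y)$ is at most $s_0$, and is the same for $\Gamma$ and $\Gamma'$. We can therefore take the same $T(y)\in[T_1(y),s_0]$ for both paths. Finally, $\max_jD(y,\tau_j(s))\ge1$ on $[T_1(y),s_0]$, by the definition of $T_1(y)$ and continuity. By (G2), $y$ is solid. $\square$

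## 5 Calibrated Procedures

**Theorem 4.** *Let $d=\lfloor m/k\rfloor$.*

***(U)*** *For every $\varepsilon>0$ and $\mu$ there is a constant $\bar\alpha$ with the following property. For every $\rho\le1$ and every $(\rho,\mu)$-regular binning $\Pi$, some $k$-point procedure guarantees $\mathbb E[K_t^\Pi]\le\varepsilon$ against every opponent, for all $t\ge\bar\alpha\rho^{-d}$.*

***(L)*** *Let $d\ge2$. There is a constant $\underline\alpha>0$ such that the following holds for all sufficiently small $\rho$. For every binning $\Pi$ with bins of diameter at most $\rho$, every $k$-point procedure, and every $t\le\underline\alpha\rho^{-d}$, some opponent forces $\mathbb E[K_t^\Pi]\ge\kappa/2$. For $d=1$ the same holds for $t\le\underline\alpha\log(1/\rho)$.*

In (L) the holes travel along a random path that sweeps through $[M]^d$, yet is unlikely to hit any given point. Random "snakes" were used for lower bounds on local search by Aldous (1983) and Aaronson (2006).

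**Proof. (U)** This is the forecast-hedging argument of FH, with a potential that avoids a logarithmic factor. Take $\delta=\varepsilon/3$ in Section 3. The set $\pi(X_d)$ is covered by $O(\rho^{-d})$ balls of radius $\rho$. So the set $I$ of bins that meet it has size $O(\rho^{-d})$. Put $\zeta:=3\gamma^2/(2\varepsilon)$, let $Z_t^i:=tg_t(w_i)$ with $Z_0^i=0$, and define
$$V_t:=\sum_{i\in I}\sqrt{\|Z_t^i\|^2+\zeta^2},\qquad f_t(c):=\sum_{i\in I}\frac{w_i(c)\,Z_t^i}{\sqrt{\|Z_t^i\|^2+\zeta^2}} .$$

In period $t$ use the hedge given by (2) against the continuous field $f_{t-1}$. By the concavity of the square root,
$$V_t-V_{t-1}\le f_{t-1}(c_t)\cdot(a_t-c_t)+\frac{\gamma^2}{2\zeta}.$$
The right-hand side has expectation at most $2\varepsilon/3$. Bins outside $I$ are never used, and so $tK_t^\Pi\le V_t$. Thus $\mathbb E[K_t^\Pi]\le2\varepsilon/3+|I|\zeta/t$, which proves (U).

**(L)** We show that for every large $L$ and every $t$ up to a constant times $L^d$ (a constant times $\log L$ if $d=1$), there are an opponent and a $d$-coloring $q$ such that $c\mapsto q(\lambda c)$ is $L$-Lipschitz and
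$$\mathbb E\Big[\frac1t\sum_{s=1}^tf_q(c_s)\cdot(a_s-c_s)\Big]\ge\kappa. \tag{5}$$
Taking $L=\kappa/(2\gamma\rho)$ in (1) then proves (L).

We first let the opponent randomize. He draws $q$ before play begins. In period $s$ let $c_s^*$ be a most likely point of the forecaster's lottery, with ties broken by a fixed rule, and put $y_s:=\lambda c_s^*$. The opponent names a color $i_s$, and draws $a_s$ from a fixed finitely supported distribution on $A$ with mean $x_{i_s}$. All the draws of forecasts and actions are made with independent uniform variables, which we call *auxiliary*. We will ensure that
$$\mathbb P\big[q_{i_s}(y_s)\ge1/d\big]\ge1-\frac1{2m+2}\quad\text{for all }s\le t. \tag{6}$$

Given $q$, $i_s$, and the history, $c_s$ and $a_s$ are independent. So (6) and Lemma 2 give (5) for the randomizing opponent. Some realization of his random choices then gives (5) for a fixed $q$ and a pure opponent.

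The colorings below are $\Lambda$-Lipschitz with $\Lambda$ independent of $M$. We can therefore take $M$ of the order of $L$ with $\lambda\Lambda\le L$. It remains to obtain (6).

• *The case $d=1$.* Draw $u$ uniformly from $[M]$, and put $q:=B_0(\cdot,u)$ and $i_s:=\chi(y_s,u)$. Then $q_{i_s}(y_s)=1$ unless $u\in N(y_s)$. When the auxiliary variables are fixed, $y_s$ is determined by $i_1,\dots,i_{s-1}$, and so it takes at most $(m+1)^{s-1}$ values. Hence $\mathbb P[u\in N(y_s)]\le b(m+1)^{s-1}/M$. Thus (6) holds whenever $2b(m+1)^t\le M$.

• *The path, for $d\ge2$.* Put $H:=4(m+1)bd$, and let $M$ be a multiple of $H$. Cut $[M]^d$ into $J=(M/H)^d$ cubical blocks of side $H$. List them as $P_0,\dots,P_{J-1}$ in back-and-forth order: the first block coordinate increases, and for each of its values the others run through the $(d-1)$-dimensional order, alternately forward and backward. Consecutive blocks are adjacent.

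Draw independent uniform points $\xi_j\in P_j$. The path $\Gamma$ starts with $\sigma$ at the maximal corner of $P_0$ and $\tau=\xi_0$. It consists of legs $j=0,\dots,J-2$. In leg $j$, first $\sigma$ moves by unit steps from the maximal corner of $P_j$ to that of $P_{j+1}$. Then $\tau$ moves by unit steps from $\xi_j$ to $\xi_{j+1}$, correcting the coordinates in the order $1,\dots,d$. Both stay in the box $P_j\cup P_{j+1}$.

For fixed $\sigma_1,\dots,\sigma_{l-1}$ the coordinate $\sigma_l$ moves monotonically. Also, $\tau$ makes at most $(d+1)H$ steps at each value of $\sigma$. So $\Gamma$ is $(2H,(d+1)H+1)$-tame. Put $q:=q^\Gamma$.

While one coordinate of $\tau$ moves, the other $d-1$ are independent and uniform on $H$ values each. Hence, for every fixed $p\in[M]^d$,
$$\mathbb P[\tau\text{ visits }p\text{ in leg }j]\le dH^{-(d-1)}\le d/H. \tag{7}$$
This probability is positive for at most two values of $j$.

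• *The opponent, for $d\ge2$.* Put $j_0:=0$. Let $j_s$ be the least $j\ge j_{s-1}$ such that $P_j\cup P_{j+1}$ misses $N(y_s)$. At most $2b$ indices are excluded in each period. So $j_s\le2bs$, and $j_s$ is well defined for all $s\le t$ if $2bt\le J-2$.

Let $\Gamma_s$ be $\Gamma$ stopped at the start of leg $j_s$. By Proposition 3, $y_s$ is solid for $q^{\Gamma_s}$. The opponent names the first color $i_s$ that has weight at least $1/d$ in $q^{\Gamma_s}(y_s)$.

Fix the auxiliary variables. The play before period $s$ uses only $\xi_0,\dots,\xi_{j_{s-1}}$, and it determines $y_s$ and $j_s$. So $j_s$ is a stopping time, and given $\xi_0,\dots,\xi_{j_s}$ the later points are still independent and uniform.

Leg $j_s$ misses $N(y_s)$ by the choice of $j_s$. The later legs depend only on the later points. By (7), they meet $N(y_s)$ with probability at most $2bd/H=1/(2m+2)$. If they do not, then $q(y_s)=q^{\Gamma_s}(y_s)$ by Proposition 3. This proves (6) for $t\le(J-2)/(2b)$, which is of the order of $L^d$. $\square$

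The same proof applies to the weak calibration of Kakade and Foster (2004). Let $W_t^L$ be the supremum of $\|g_t(w)\|$ over all $L$-Lipschitz $w:C\to[0,1]$.

**Corollary 5.** *Let $k\le m/2$ and $0<\varepsilon<\kappa/(m+1)$. The least $t$ at which some $k$-point procedure guarantees $\mathbb E[W_t^L]\le\varepsilon$ against every opponent is $\Theta(L^{\lfloor m/k\rfloor})$ as $L\to\infty$.*

**Proof.** Applying (1) to $w$ times a unit vector gives $W_t^L\le K_t^\Pi+\gamma L\rho$. Use (U) with error $\varepsilon/2$ and $\rho=\varepsilon/(2\gamma L)$. Conversely, the average in (5) equals $-\sum_iv_i\cdot g_t(q_i(\lambda\,\cdot))$, which is at most $(m+1)W_t^L$. $\square$

**Remarks.** *(a)* The proof of (L) uses only that, in each period, some forecast has probability at least $1/k$. This holds for every finitely supported lottery with entropy at most $\log_2k$. So Theorem 4 remains true if the bound on the support is replaced by this bound on the entropy in each period. Up to rounding, each additional bit halves the exponent, as long as the exponent stays at least $2$.

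*(b)* The classic calibration score is at least $K_t^\Pi$ for every $\Pi$ (FH, Lemma 1). Letting $\rho\to0$ in (L) shows that the $m+1$ points of the almost deterministic procedure of FH cannot be reduced, for any error below $\kappa/2$.

## 6 The Cost of One Hedge

**Theorem 6.** *Let $0<\varepsilon<\kappa$ and $d=\lfloor m/k\rfloor$. As $L\to\infty$,*
$$Q(L)=\begin{cases}O(1)&\text{if }d=0,\\ \Theta(\log L)&\text{if }d=1,\\ \Theta(L^{d-1})&\text{if }d\ge2.\end{cases}$$

### 6.1 Finding a Hedge

Reading the field on all of $X_d$ would take order $L^d$ evaluations. We save a dimension by filling in each $d$-face with values that have been seen somewhere on it.

**Proof of the upper bounds.** Take $\delta=\varepsilon/2$ in Section 3 and put $F:=f\circ\pi$. If $d=0$, evaluate $F$ on the finite set $X_0$ and apply Theorem 1. Assume now that $d\ge1$.

Put $\alpha:=\varepsilon/(8\gamma)$, and fix a finite $\alpha$-net $U$ of the unit ball. The *label* of a point $y$ is an element of $U$ nearest to $F(y)$. Let $n$ be the least power of $2$ with $L\delta/n\le\alpha$, and call the vertices and simplices of $\mathcal T_{h/n}$ *fine*. A labeling of fine vertices is *admissible* if the labels in each fine simplex are within $3\alpha$ of one another. The true labeling is admissible.

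Evaluate $F$ at all the fine vertices on the faces of $X_d$ of dimension less than $d$. This takes $O(n^{d-1})$ evaluations.

Now fix a $d$-face $S$ of $X_d$. Call a label *known* if it has been observed at a point of $S$. Consider a $d$-simplex obtained from $S$ by repeated halving, all of whose boundary fine vertices have been evaluated. Call it *fillable* if its true boundary labels extend to an admissible labeling of all its fine vertices by known labels. Fine simplices are fillable. A simplex is fillable if its $2^d$ children are, since their fillings agree on common boundaries.

As long as $S$ is not fillable, perform the following descent, starting at $S$. Evaluate $F$ at the boundary fine vertices of the children of the current simplex. If a new label appears, end the descent. Otherwise some child is not fillable; move to it.

The descent cannot reach a fine simplex, and so it ends with a new label. Hence $S$ is fillable after at most $|U|$ descents. Each costs
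$$O\Big(\sum_{j=0}^{\log_2n}(n/2^j)^{d-1}\Big)$$
evaluations, which is $O(L^{d-1})$ for $d\ge2$ and $O(\log L)$ for $d=1$.

Fill every $d$-face in this way, and interpolate the labels linearly. This gives a continuous $F':X_d\to\mathbb R^m$. For every point $y$ of a face of $X_d$ there is an evaluated point $y'$ of that face with $\|F'(y)-F(y')\|\le4\alpha$. Apply Theorem 1 to $F'$, and give probability $p_j$ to the forecast $\pi(y_j')$. These forecasts lie within $\delta$ of $z$. So the lottery is a hedge against $f$ with error at most $4\alpha\gamma+\delta=\varepsilon$. $\square$

### 6.2 Hiding the Holes

For the lower bound no answer may ever be repainted. The path must therefore avoid $N(y)$ for every point $y$ already queried. We steer it through nested slices that contain few obstacles, in the spirit of the separator arguments for Urysohn width (Papasoglu 2020).

**Proposition 7.** *Let $d\ge2$. There are $\Lambda,\alpha_0>0$, depending only on $m$ and $d$, with the following property. For every deterministic algorithm that makes at most $\alpha_0M^{d-1}$ queries to a coloring, there is a $\Lambda$-Lipschitz $d$-coloring on which all its queries are solid.*

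**Proof.** Let $Y\subseteq[M]^d$. Call $p\in[M]^d$ *$\beta$-light* for $Y$ if, for each $j=0,\dots,d$, the set $Y$ has density at most $\beta$ among the points that share the first $j$ coordinates of $p$. If $\beta<1$, such a point lies outside $Y$. If $Y$ has density at most $\beta$, a $\beta$-light point exists: choose its coordinates one by one, by averaging. A *rook move* changes a single coordinate.

• *Claim.* If $2^d\beta<1$, any two $\beta$-light points $p,p'$ are joined by at most $2^d-1$ rook moves with endpoints outside $Y$. If $p$ and $p'$ first differ in coordinate $i$, then exactly one move is in direction $i$, and none is in an earlier direction.

We use induction on the dimension, the case of dimension $0$ being trivial. If $p_1=p_1'$, work in their common slice. Otherwise, the union of the sections of $Y$ at $p_1$ and $p_1'$ has density at most $2\beta$ in $[M]^{d-1}$. Let $w$ be $2\beta$-light for this union, and hence for each of the two sections. By induction, with $2\beta$ in place of $\beta$, join $p$ to $(p_1,w)$ and $(p_1',w)$ to $p'$ inside their slices. One move in direction $1$ connects the two parts. This proves the claim.

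• *The answers.* Put $\beta:=2^{-d-1}$ and $\alpha_0:=\beta/(db)$. After the queries $y_1,\dots,y_t$, let $Y_t$ be the union of the axis-parallel lines of $[M]^d$ that meet $N(y_1)\cup\dots\cup N(y_t)$. Its density is at most $dbt/M^{d-1}\le\beta$. Let $p^t$ be the lexicographically first $\beta$-light point for $Y_t$, where $Y_0=\emptyset$.

The point $p^t$ is light for $Y_{t-1}$ too. So the sequence $p^t$ is lexicographically nondecreasing, and the claim, applied to $Y_{t-1}$, joins $p^{t-1}$ to $p^t$. Break these rook moves into unit steps and append them to the path, with $\sigma=\tau$. Call the resulting path $\Gamma_t$, and answer the query with $q^{\Gamma_t}(y_t)$.

The point $p^t$ lies outside $N(y_t)$. So do all later points of the path, because they lie on axis-parallel lines through points outside $Y_t$. By Proposition 3, the coloring of the final path agrees with all the answers and is solid at all the queries, provided that the path is tame.

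• *Tameness.* Fix $j$ and $p\in[M]^j$. We count the steps in direction $j$ that start with prefix $p$. Such a step belongs to a stage $t$ in which $p^{t-1}$ and $p^t$ first differ in some coordinate $i\le j$.

If $i=j$, then $p$ is lexicographically at least the $j$-prefix of $p^{t-1}$, and less than that of $p^t$. This happens in at most one stage, for one step.

If $i<j$, then at stage $t$ the $i$-prefix of the sequence $(p^t)$ either leaves or enters the value $(p_1,\dots,p_i)$. By monotonicity this happens in at most two stages for each $i$. Each has fewer than $2^d$ rook moves, and each move contains at most one of the steps being counted.

Hence the path is $(0,d2^{d+1})$-tame. $\square$

**Proof of the lower bounds in Theorem 6.** Run the algorithm on a field $f_q$. An evaluation at $c$ is a query to $q$ at $\lambda c$. Add one last query at $\lambda c^*$, where $c^*$ is a most likely point of the output. If this point is solid, then by Lemma 2 the output is not an $\varepsilon$-hedge. As before, take $M$ of the order of $L$, so that $f_q$ is $L$-Lipschitz.

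For $d\ge2$ the result now follows from Proposition 7.

For $d=1$, suppose that the algorithm makes at most $n$ evaluations. Consider the runs in which every answer is one of the unit vectors $e_i$. Together they query at most $(m+1)^{n+1}$ points $y$. If $b(m+1)^{n+1}<M$, some $u\in[M]$ lies outside all their sets $N(y)$. The coloring $B_0(\cdot,u)$ then produces one of these runs, and its last query is solid. Thus $n=\Omega(\log L)$. $\square$

## 7 Between the Two Universes

The minimax and fixed point universes of FH are the two ends of a scale, indexed by $d=\lfloor m/k\rfloor$. Table 1 shows the orders of growth in the Lipschitz constant $L$.

| points in a lottery | $d$ | evaluations per hedge | periods for weak calibration |
|---|---|---|---|
| $k>m$ | $0$ | bounded | bounded |
| $m/2<k\le m$ | $1$ | $\log L$ | between $\log L$ and $L$ |
| $k\le m/2$ | $\ge2$ | $L^{d-1}$ | $L^d$ |

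*Table 1: The price of small lotteries, for fixed $C$, $k$, and small error*

FH note that the two universes separate only when $m\ge2$. This is the case $k=1$ of the condition $m\ge2k$.

We have not determined the number of periods when $d=1$, the sharp dependence of the constants on $m$ and $\varepsilon$, or the cost of a hedge for randomized search algorithms.

## A Appendix: Sperner's Lemma with Fewer Colors

Subdivide an $m$-simplex in the standard way, with $n$ parts on each edge, where $n$ is a power of $2$. A *Sperner labeling* gives each vertex of the subdivision a color in $\{0,\dots,m\}$, and never uses color $i$ on the facet opposite corner $i$.

**Corollary 8.** *For fixed $2\le d\le m$, the deterministic query complexity of finding a cell with at least $d+1$ colors in a Sperner labeling is $\Theta(n^{d-1})$.*

**Proof.** The upper bound is the usual divide and conquer, carried out in the face with corners $0,\dots,d$. The boundary of this face has an odd number of $(d-1)$-cells colored $0,\dots,d-1$. One of its $2^d$ children inherits this property. Descending in this way reaches a cell with $d+1$ colors after $O(n^{d-1})$ queries.

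For the lower bound, take the simplex with corners $3m^{3/2}Mv_i$. Given a $d$-coloring $q$, label $y$ by a largest coordinate of $q(y)$; if $q(y)=0$, use any $i$ with $v_i\cdot y\ge0$. This is a Sperner labeling, because $v_i\cdot y=-3\sqrt m\,M$ on the facet opposite corner $i$.

With $\Lambda$ as in Proposition 7, choose $M$ of the order of $n$ so that the cells have diameter at most $1/(4d\Lambda)$. Let $y$ be a solid vertex of a cell. Throughout that cell, some color present at $y$ has weight at least $3/(4d)$, and every color absent at $y$ has weight at most $1/(4d)$. So the cell has at most $d$ colors. Apply Proposition 7, counting one vertex of the output cell as a last query. $\square$
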